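# Feasible submodular flows with a subcubic number of exchange capacity queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic strongly polynomial algorithm for submodular flow feasibility on $n$ nodes that computes $O(n^{11/4}\log^6 n)$ exchange capacities. The push-relabel algorithms of Fujishige and Zhang and of Frank and Miklós compute $O(n^3)$. We assume that the confining function is fully submodular and that one member of its base-polyhedron is given. Every query is made at a member of this polyhedron. The algorithm relies on convex programming, and the gain is in the number of queries, not in the remaining arithmetic.

## 1 Introduction

Combinatorial algorithms for submodular flows reach the submodular function through a subroutine for exchange capacities, and their complexity is measured by the number of calls to it. Frank [6] solved the feasibility problem by augmenting paths. Fujishige and Zhang [9, 10] obtained the bound $O(n^3)$ by the push-relabel method, and Frank and Miklós [7] gave a much simpler algorithm with the same bound. The recent polymatroid sum algorithm of Eickhoff et al. [4] is also cubic in the size of the ground-set. We know of no earlier strongly polynomial algorithm with $o(n^3)$ calls, and the purpose of this paper is to give one.

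Let $D=(V,A)$ be a digraph on $n$ nodes without loops or parallel edges, and let $f\le g$ be bounds on its edges. Let $b$ be a fully submodular function with $b(\emptyset)=b(V)=0$. The data are real, and we allow $f=-\infty$, $g=\infty$ and $b=\infty$. Write $\varrho_x(Z)$ and $\delta_x(Z)$ for the sums of $x$ over the edges entering and leaving $Z$, and put $\Psi_x:=\varrho_x-\delta_x$. A **feasible subflow** is a vector $x$ with $f\le x\le g$ and $\Psi_x\le b$. By [6], one exists if and only if the submodular function
$$F:=b+\delta_g-\varrho_f$$
is non-negative. A set $Z$ with $F(Z)<0$ is **violating**.

For $m\in\mathbf R^V$ we write $m(X):=\sum_{v\in X}m(v)$. The base-polyhedron is $B(b):=\{m: m(X)\le b(X)\text{ for all }X,\ m(V)=0\}$. A **query** specifies a vector $m\in B(b)$ and two nodes $u,v$. Its answer is the **exchange capacity**
$$\Delta_m(u,v):=\min\{b(X)-m(X): u\in X\subseteq V-v\}.$$

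**Theorem 1.1.** *Suppose that $b$ is fully submodular and a member of $B(b)$ is given. There is a deterministic algorithm that finds a feasible subflow or a violating set with $O(n^{11/4}\log^6 n)$ queries and $n^{O(1)}$ further arithmetic operations and comparisons. For rational data it is strongly polynomial. If $f,g,b$ are integral, then so is the subflow returned.*

The polynomial $n^{O(1)}$ has high degree, and queries may be made at fractional vectors even when the data are integral. The choice of oracle also matters. If $b$ can be evaluated, the algorithm of Ene and Nguyen [5] minimizes $F$ with $O(n^2\log n)$ evaluations. It uses $O(n\log n)$ greedy vertices, and passing from one to the next may take $\binom n2$ exchanges. Simulating it directly therefore gives only $O(n^3\log n)$ queries.

Our algorithm maintains an approximate solution and, as in [12], a preorder recording which capacities are far larger than the current error. It runs in phases of $O(n^2\log^5 n)$ queries. A phase fixes an ordering of the nodes, solves the problem exactly at about $\sqrt n$ of them, and then reduces the error by a polynomial factor. This reveals $\Omega(\sqrt n)$ disjoint pairs that contradict the ordering. We choose the orderings so that this can happen only $O(n^{3/4}\log n)$ times.

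Throughout, $\|\cdot\|$ is the $\ell_1$-norm and $\chi_X$ is the characteristic vector of $X$. For a function $c\ge0$ on unordered pairs of nodes, $d_c(Z)$ is the sum of $c$ over the pairs separated by $Z$. We put $K:=\lceil\sqrt n\rceil$. We assume that $n$ exceeds a suitable constant, since smaller instances are covered by [7]. Standard facts on base-polyhedra can be found in [8].

## 2 States and basic operations

A **state** is a pair $(m,x)$ with $m\in B(b)$ and $f\le x\le g$. Its **discrepancy** is $r:=m-\Psi_x$ and its **error** is $\|r\|$. If the error is zero, then $x$ is a feasible subflow. We have
$$F(Z)-r(Z)=[b(Z)-m(Z)]+\delta_{g-x}(Z)+\varrho_{x-f}(Z),\tag{1}$$
so $r\in B(F)$. A set is **tight** for the state if (1) is zero. Tightness for a member of any base-polyhedron is defined in the same way.

An **exchange** along $(u,v)$ adds $\alpha(\chi_u-\chi_v)$ to $m$, where $0\le\alpha\le\Delta_m(u,v)$. Let
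$$\operatorname{cap}(u,v):=\Delta_m(u,v)+(g-x)(uv)+(x-f)(vu),$$
where missing edges contribute zero. A non-negative submodular function is subadditive under both union and intersection. Applying this to the sets attaining the values $\Delta_m(u,v)$ gives
$$\max_{u\in Z,\,v\notin Z}\operatorname{cap}(u,v)\ \le\ F(Z)-r(Z)\ \le\sum_{u\in Z,\,v\notin Z}\operatorname{cap}(u,v).\tag{2}$$
The same inequalities hold with $\Delta_m$ and $b-m$ in place of $\operatorname{cap}$ and $F-r$.

If $0\le\lambda(u,v)\le\operatorname{cap}(u,v)/n^2$ for all pairs, then a convex combination yields a state with discrepancy $r+\sum\lambda(u,v)(\chi_u-\chi_v)$. We call this **pushing** $\lambda$.

We use the cubic algorithm on small subproblems.

**Theorem 2.1** ([9, 10]; [7, Theorems 5.6 and 6.1]). *The minimum error of a state is $-2\min F$. Starting from any state, a state of minimum error and a minimizer of $F$ can be found in strongly polynomial time with $O(n^3)$ queries.*

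The bound in [7] is stated for basic operations. It also bounds the queries, because by [7, Claim 5.9] the search for an exchange partner of a node can resume where it stopped until that node is lifted.

Suppose that $Y\subseteq Y'$ are tight for a state, and freeze the edges not induced by $Y'-Y$. We obtain an instance on $Y'-Y$ with function $X\mapsto F(Y\cup X)-F(Y)$, called a **minor**. Its exchange capacities are the original ones. Theorem 2.1 applies to minors, after adding an isolated node with a fixed value to make the total zero.

**Lemma 2.2.** *Let $b$ be finite, $m\in B(b)$ and $X_1\subset\dots\subset X_k$. With at most $n^2$ queries one can find $m^\circ\in B(b)$ for which every $X_i$ is tight and $\|m^\circ-m\|\le2\sum_i(b(X_i)-m(X_i))$.*

**Proof.** Let $X_0:=\emptyset$. For $i=1,\dots,k$, take the nodes $u\in X_i-X_{i-1}$ one by one, and make the largest exchange along $(u,v)$ for each $v\notin X_i$. These exchanges preserve the tight sets containing $u$. Afterwards $u$ therefore lies in a tight subset of $X_i$, and later exchanges keep that subset tight. Hence every $X_i$ ends up tight. An exchange of size $\alpha$ increases some $m(X_i)$ by $\alpha$ and decreases none, which gives the bound. •

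For a maximal chain, $m^\circ$ is the greedy vertex of the corresponding ordering. Moving a node $u$ ahead of its immediate predecessor $v$ changes the greedy vertex by the largest exchange along $(u,v)$, and so costs one query. For finite data, setting $x=g$ on forward edges and $x=f$ on backward edges gives the **greedy state**, in which all initial segments are tight.

Given a state $(m_0,x_0)$ of error $\nu>0$, the **boxed instance** restricts every coordinate of $m$ and $x$ to lie within $\nu$ of its present value. Its data are finite. Each of its exchange capacities is the minimum of an original one and two distances to the sides of the box.

**Lemma 2.3.** *The function $F'$ of the boxed instance satisfies $F'\le F$, with equality wherever $F'$ is negative. Thus the two instances have the same violating sets and the same minimum error.*

**Proof.** The boxed base-polyhedron is confined by the submodular function $b'$ given by
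$$b'(Z)-m_0(Z)=\min_X\{b(X)-m_0(X)+\nu|X\triangle Z|\}.$$
Let $r_0$ be the discrepancy of $(m_0,x_0)$. By (1), $\min\{F-r_0,\nu\}\le F'-r_0\le F-r_0$. If $F'(Z)<0$, then $F'(Z)-r_0(Z)<\nu/2$, so $F'(Z)=F(Z)$. •

Finally, we need the stability property behind the method of inscribed ellipsoids [17]. Let $E=\{y+M\xi:\|\xi\|_2\le1\}$, where $M$ is symmetric and positive definite. Put $J(E):=2\log\det M$ and $w_E(a):=\|Ma\|_2$.

**Lemma 2.4.** *Let $E,E'$ be full-dimensional ellipsoids with centres $y,y'$. Their convex hull contains an ellipsoid $\bar E$ with centre $(y+y')/2$ whose* gain *$J(\bar E)-\frac12(J(E)+J(E'))$ is non-negative. The gain can be made at least $0.03$ unless*
$$w_E(a)\le2w_{E'}(a)\quad\text{and}\quad|\langle a,y-y'\rangle|\le\tfrac12w_{E'}(a)\quad\text{for every }a.\tag{3}$$

**Proof.** After an affine transformation, $E'$ has matrix $I$ and $E$ has a diagonal matrix $M$ with entries $d_i$. The matrix $(M+I)/2$ gives an ellipsoid in the convex hull with gain $\sum_i\log\frac{(1+d_i)^2}{4d_i}\ge0$. This exceeds $\log(9/8)$ if some $d_i>2$.

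Suppose now that all $d_i\le2$, and let $z:=(y-y')/2$. Consider a half-space with normal $a$ containing both ellipsoids, and let $s,s'$ be its slacks at $y,y'$. Then
$$a^T(M+zz^T)a\le ss'+\tfrac14(s-s')^2=\tfrac14(s+s')^2.$$
Hence the matrix $(M+zz^T)^{1/2}$ also gives an ellipsoid in the convex hull. Its gain is $\log(1+z^TM^{-1}z)$. If (3) fails, then $\|z\|_2>1/4$ and the gain exceeds $\log(33/32)>0.03$. •

## 3 Routing the difference of two bases

We shall move inside $B(b)$ by exchanges along the edges of a graph. The next theorem shows that a suitable graph exists.

**Theorem 3.1.** *There is a number $\kappa=O(\log^2n)$, $\kappa\ge1$, with the following property. Let $b$ be finite and let $y+z$ and $y-z$ belong to $B(b)$. Then there is a function $c\ge0$ on the pairs of nodes such that*
$$|z(Z)|/\kappa\ \le\ d_c(Z)\ \le\ b(Z)-y(Z)\quad\text{for every }Z\subseteq V.$$

**Proof.** Put $s(Z):=b(Z)-y(Z)$, so that $|z(Z)|\le s(Z)$. The Lovász extension $\hat s(\varphi):=\int_{\mathbf R}s(\{\varphi>\theta\})\,d\theta$ is subadditive, positively homogeneous and invariant under adding constants. It also satisfies
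$$|\langle z,\varphi\rangle|\le\hat s(\varphi),\qquad \hat s(\varphi\vee\varphi')+\hat s(\varphi\wedge\varphi')\le\hat s(\varphi)+\hat s(\varphi').\tag{4}$$

The **atoms** of a family of sets are the maximal subsets of $V$ split by none of its members. The following claim adapts the random function argument of Razborov [16] to a situation where $s$ is controlled on the given sets but not on their complements.

**Claim 3.2.** *The atoms $U$ of any family $X_1,\dots,X_k$ satisfy $\sum_U|z(U)|\le12S$, where $S:=\sum_is(X_i)$.*

**Proof.** Let $\psi_j:=\sum_{i\le j}\chi_{X_i}$. Let $G_j$ be a random function taking an independent uniform value from $\{0,1\}$ on each atom of $X_1,\dots,X_j$. We show by induction that
$$\mathbf E\,\hat s(\psi_j+G_j)\le\sum_{i\le j}s(X_i).$$
This is clear for $j=0$. For $j\ge1$, take independent copies $G,G'$ of $G_{j-1}$ and put
$$\varphi:=\psi_{j-1}+G+2\chi_{X_j},\qquad\varphi':=\psi_{j-1}+G'+1.$$
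Then $\varphi\ge\varphi'$ on $X_j$ and $\varphi\le\varphi'$ elsewhere. So $\varphi\vee\varphi'=\psi_j+1+H$ and $\varphi\wedge\varphi'=\psi_j+H'$, where $H$ equals $G$ on $X_j$ and $G'$ elsewhere, and $H'$ is defined the other way round. Both $H$ and $H'$ are distributed as $G_j$. By (4),
$$2\,\mathbf E\,\hat s(\psi_j+G_j)\le2\,\mathbf E\,\hat s(\psi_{j-1}+G_{j-1})+2s(X_j),$$
which completes the induction.

Let $U^+$ be the union of the atoms with $z(U)>0$. Let $G^*$ equal $G_k$ on $U^+$ and $1-G_k$ elsewhere. Then $G^*$ is distributed as $G_k$, and $\mathbf E(G_k\wedge G^*)=\chi_{U^+}/2$. By (4) and $\hat s\ge0$,
$$\langle z,\psi_k\rangle+z(U^+)/2\le\mathbf E\,\hat s(\psi_k+G_k\wedge G^*)\le2S.$$
Also $-\langle z,\psi_k\rangle\le\hat s(\psi_k)\le S$. Hence $\sum_U|z(U)|=2z(U^+)\le12S$. •

It suffices to find a flow $\lambda$ in the complete graph with net outflow $z$ and $d_{|\lambda|}\le\kappa s$, since we may then take $c:=|\lambda|/\kappa$. Give weights $\mu_Z\ge0$ to the non-empty proper subsets of $V$, and let $\operatorname{dist}(u,v)$ be the total weight of the sets separating $u$ and $v$. By linear programming duality, it is enough to show that for every such $\mu$ the vector $z$ can be routed at cost at most $\kappa\sum_Z\mu_Zs(Z)$ with respect to $\operatorname{dist}$.

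Discard the sets of weight zero, and let $\ell(Z)>0$ be the least distance of a pair separated by $Z$. Let $t$ range over the integer powers of 2. The sets with $\ell(Z)\le t/n^2$ have total weight at most $\binom n2t/n^2\le t/2$. Select each other set independently with probability
$$\min\Big\{1,\ \frac{6\mu_Z\ln n}{\max\{t,\ell(Z)\}}\Big\}.$$
A pair at distance $d\ge t$ is separated by eligible sets of total weight at least $d/2$, and each of them has $\max\{t,\ell(Z)\}\le d$. The pair therefore remains unseparated with probability at most $n^{-3}$. By the union bound and Markov's inequality, there is a family $\mathcal F_t$ whose atoms have diameter less than $t$ and for which
$$S_t:=\sum_{Z\in\mathcal F_t}s(Z)\le12\ln n\sum_{Z:\ \ell(Z)>t/n^2}\frac{\mu_Zs(Z)}{\max\{t,\ell(Z)\}}.$$
When $t$ exceeds every distance, we take $\mathcal F_t=\emptyset$. Since $\sum_{t<n^2\ell}t/\max\{t,\ell\}=O(\log n)$, we obtain $\sum_ttS_t=O(\log^2n)\sum_Z\mu_Zs(Z)$.

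Choose a representative in each atom of each $\mathcal F_t$. For small $t$ the atoms have diameter zero, so $z$ can be moved to their representatives at no cost. To pass from $t$ to $2t$, consider each atom $U$ of $\mathcal F_t\cup\mathcal F_{2t}$. Send $z(U)$ from the representative of its $\mathcal F_t$-atom to that of its $\mathcal F_{2t}$-atom. By Claim 3.2, this costs at most $3t\cdot12(S_t+S_{2t})$. For large $t$ there is a single atom, and $z(V)=0$, so the routing is complete. Its total cost is $O(\sum_ttS_t)$. • •

## 4 Reducing the error

**Theorem 4.1.** *Given a state of error $\nu>0$, one can find a violating set or a state of error at most $n^{-13}\nu$ with $O(n^2\log^5n)$ queries.*

Throughout this section we work in the boxed instance around the given state $(m_0,x_0)$ and choose units so that $\nu=1$. Let
$$h(y):=\min\{\|y-\Psi_x\|:f\le x\le g\},\qquad h^*:=\min_{B(b)}h,\qquad\varepsilon:=n^{-18}.$$
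The function $h$ is convex and 1-Lipschitz. It can be computed, together with a minimizing $x$ and a subgradient, by a maximum flow algorithm and without queries. Our main task is to find $m\in B(b)$ with $h(m)\le h^*+\varepsilon$.

### 4.1 Removing thin directions

Put $\gamma:=\varepsilon/(40n^3)$, $\eta:=\varepsilon/(40n)$ and $\tau:=\eta\gamma/(2n)$. Query all pairs at $m_0$. Let $T$ be a spanning forest, in the undirected sense, of the pairs $(u,v)$ with $\Delta_{m_0}(u,v)\ge\gamma$. Let $L$ be the space of vectors summing to zero on each component of $T$.

By convexity, $m_0+\sum_{(u,v)\in T}\alpha_{uv}(\chi_u-\chi_v)$ belongs to $B(b)$ whenever $0\le\alpha_{uv}\le\gamma/n$. Let $o$ be the point with all $\alpha_{uv}=\gamma/(2n)$. Let $c_0$ be $\gamma/(2n)$ on $T$ and zero elsewhere. Then $o(Z)+d_{c_0}(Z)\le b(Z)$ for every $Z$.

Order the components of $T$ and consider the chain of their initial unions. For a member $X$ of this chain and any $m\in B(b)$, inequality (2) at $m_0$ gives
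$$b(X)-m(X)\le b(X)+b(V-X)\le n^2\gamma.$$
Lemma 2.2 therefore gives $\|m^\circ-m\|\le\varepsilon/20$. If $T$ has no edges, then $m^\circ$ does not depend on $m$, and $m_0$ is already good enough. Assume from now on that $T$ has an edge.

### 4.2 One stage

A **stage** receives $m\in B(b)$ with $h(m)\le h^*+t$, where $\varepsilon\le t\le1$. It returns $y\in B(b)$ with $h(y)\le h^*+0.9t$. Starting with $m_0$ and $t=1$, we need $O(\log n)$ stages.

Compute $p:=(1-\eta)m^\circ+\eta o$. Then $\|p-m\|\le\varepsilon/10$, and
$$p+z\in B(b)\quad\text{for all }z\in L\text{ with }\|z\|\le\tau.\tag{5}$$

The stage keeps a list of pairs $(Z,\beta)$ with $\beta\ge b(Z)$. Initially these are the pairs $(Z,p(Z)+2)$, where $Z$ is a singleton or the complement of one.

The list defines a convex program with three kinds of variables: a point $y\in p+L$, a full-dimensional ellipsoid $E$ in $p+L$ centred at $y$, and a function $c\ge\eta c_0/2$ on the pairs lying inside components of $T$. The constraints are
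$$|y(Z)-p(Z)|\le2\kappa\,d_c(Z)\quad\text{for all }Z\subseteq V,\tag{6}$$
$$y(Z)+d_c(Z)\le\beta\quad\text{and}\quad y(Z)+w_E(\chi_Z)\le\beta\quad\text{for all listed }(Z,\beta).\tag{7}$$
Here $\chi_Z$ is regarded as a linear functional on $L$. Let $Q_c$ be the Laplacian of $c$, regarded as a positive definite form on $L$. We maximize
$$\Phi:=\log\det Q_c+J(E)-\frac\Lambda t\max\{h(y)-h(m),\,-t\},$$
where $\Lambda=\Theta(n\log n)$ has a sufficiently large constant factor.

**Claim 4.2.** *The optimum lies between $-0.7\Lambda$ and $1.1\Lambda$. Every feasible solution within $0.01$ of the optimum has $h(y)\le h^*+0.9t$.*

**Proof.** Let $m_*$ minimize $h$ over $B(b)$, and put
$$y^*:=(1-\eta)\frac{m^\circ+m_*^\circ}2+\eta o.$$
Then $y^*\in p+L$ and $h(y^*)\le h^*+t/2+\varepsilon/10\le h^*+0.6t$.

Apply Theorem 3.1 to the two bases $m^\circ$ and $m_*^\circ$, obtaining $c_1$. The chain of Section 4.1 is tight at their midpoint, so $c_1$ vanishes between components. The function $c^*:=(1-\eta)c_1+\eta c_0$ satisfies
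$$|y^*(Z)-p(Z)|\le\kappa d_{c^*}(Z),\qquad y^*(Z)+d_{c^*}(Z)\le b(Z).$$
Property (5) also holds at $y^*$, so $B(b)$ contains the Euclidean ball $E^*$ of radius $\tau/n$ around $y^*$ in $p+L$. Hence $(y^*,E^*,c^*)$ is feasible.

The eigenvalues of $Q_{c^*}$ and the radius of $E^*$ are at least $n^{-O(1)}$. For every feasible solution, the initial list bounds the eigenvalues of $Q_c$ and the axes of $E$ by $n^{O(1)}$. With a suitable $\Lambda$, the sum $\log\det Q_c+J(E)$ is therefore always at most $\Lambda/10$, and it is at least $-\Lambda/10$ at $(y^*,E^*,c^*)$.

Since $-t\le h^*-h(m)\le0$, the bounds on the optimum follow. Comparing a solution within $0.01$ of the optimum with $(y^*,E^*,c^*)$ gives $h(y)\le h^*+0.6t+0.2t+0.01t/\Lambda$. •

Compute such a solution $(y,E,c)$. We now try to reach $y$ by exchanges.

By the sparsification theorem of Batson, Spielman and Srivastava [2], one can compute deterministically a function $c_2\ge0$, supported on $O(n)$ pairs of the support of $c$, with $d_c\le d_{c_2}\le2d_c$. By (6) and the max-flow min-cut theorem, there is a flow $\lambda$ with net outflow $y-p$ and $|\lambda|\le2\kappa c_2$.

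Start from $p+\theta(y-p)$ with $\theta=\tau/(2n)$. This point is in $B(b)$ by (5), as $\|y-p\|\le2n$. A **round** raises $\theta$ to $\theta':=\min\{1,\theta+\theta/(40\kappa)\}$. It does so by performing the exchanges prescribed by $(\theta'-\theta)\lambda$ one at a time, checking each by a query. If all exchanges are possible, we reach $y$ in $O(\kappa\log n)$ rounds. Then $y\in B(b)$ and the stage ends.

Otherwise some exchange along a pair $(u,v)$ is too large. Perform as much of it as possible, reaching $\bar m\in B(b)$. With $n$ more queries find
$$Z:=\{u\}\cup\{v':\Delta_{\bar m}(u,v')>0\},$$
the smallest tight set containing $u$. It separates $u$ from $v$, so $d_c(Z)\ge\tau/2$. During the round, the sum over $Z$ has changed by at most $\frac{\theta}{40\kappa}\cdot2\kappa\cdot2d_c(Z)$. Hence
$$b(Z)=\bar m(Z)\le(1-\theta)p(Z)+\theta y(Z)+\theta d_c(Z)/10.$$
Since $p(Z)\le b(Z)$, it follows that $b(Z)-y(Z)\le d_c(Z)/10$. Round $b(Z)$ up to the next number $\beta$ for which $\beta-p(Z)$ is a multiple of $\tau/20$. Then
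$$\beta-y(Z)\le d_c(Z)/5.\tag{8}$$
Add $(Z,\beta)$ to the list, solve the program again, and make a new attempt.

**Claim 4.3.** *Each addition to the list lowers the optimum by at least $0.05$.*

**Proof.** Let $(y',E',c')$ be feasible for the new program. Average $y$ with $y'$ and $c$ with $c'$, and take the ellipsoid of Lemma 2.4. This gives a feasible solution of the old program. Each of the three terms of $\Phi$ is at least the average of its two values. We show that one of them gains $0.03$.

If $d_{c'}(Z)<d_c(Z)/2$, then $Q_c^{-1}Q_{c'}$ has an eigenvalue $d<1/2$. The first term gains at least $\log\frac{1+d}{2\sqrt d}>0.03$.

Otherwise, (7) shows that $s':=\beta-y'(Z)$ is at least $d_c(Z)/2$ and at least $w_{E'}(\chi_Z)$. By (8), $y(Z)-y'(Z)\ge\frac35s'$. So (3) fails, and the second term gains $0.03$.

If $\Phi_0$ is the old optimum, we conclude that $\Phi_0\ge\frac12(\Phi_0-0.01+\Phi(y',E',c'))+0.03$. •

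**Proof of Theorem 4.1.** By the two claims, a stage makes $O(n\log n)$ attempts. Each takes $O(n\kappa\log n)=O(n\log^3n)$ queries. Thus $O(n^2\log^5n)$ queries give a state of error $\nu_1\le h^*+\varepsilon$.

Suppose that $\nu_1>n^{-13}$, and let $r$ be the discrepancy. Query all pairs. Let $Z$ be the set reachable from $\{u:r(u)\le-\varepsilon\}$ along pairs with $\operatorname{cap}\ge n^2\varepsilon$. No $v\in Z$ has $r(v)\ge\varepsilon$, since pushing $\varepsilon$ along a path to $v$ would lower the error by $2\varepsilon$. Hence $r(Z)\le-\nu_1/2+n\varepsilon$. By (2),
$$F(Z)\le-\nu_1/2+(n+n^4)\varepsilon<0.$$
By Lemma 2.3, $Z$ is violating in the original instance too. • •

## 5 Eliminating nodes

Theorem 4.1 alone does not give a strongly polynomial bound, because the data may span arbitrarily many orders of magnitude. In this section we cross these by exact computations on few nodes. The data are assumed to be finite, and an ordering $\sigma$ of $V$ is given together with its greedy state.

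The first lemma rests on the nesting of parametric minimizers, which was used for submodular intersection by Iwata, Murota and Shigeno [13].

**Lemma 5.1.** *Let $|P|\le K$, let $v_1,\dots,v_k$ be the nodes of $V-P$ in the order $\sigma$, and put $Z_j:=\{v_1,\dots,v_j\}$. With $O(n^{3/2}\log n)$ queries one can find either a violating set or a state with the following properties. Its discrepancy is zero at every node of $P$, and it has tight sets $\emptyset=Y_0\subset Y_1\subset\dots\subset Y_k=V$ with $Y_j-P=Z_j$.*

**Proof.** Any ordering that agrees with $\sigma$ on $V-P$ arises from $\sigma$ by at most $nK$ adjacent transpositions. Its greedy state therefore costs at most $nK$ queries.

Call a set $j$-**optimal** if it minimizes $F$ among the sets $Y$ with $Y-P=Z_j$. Place $P$ first and apply Theorem 2.1 to the minor on $P$. Then do the same with $P$ placed last. This yields a 0-optimal and a $k$-optimal set. If neither is violating, then $Y_0:=\emptyset$ is 0-optimal and $Y_k:=V$ is $k$-optimal.

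Suppose that $Y_i\subseteq Y_l$ are $i$-optimal and $l$-optimal, and let $Y$ be $j$-optimal, where $i<j<l$. Since $F(Y\cap Y_i)\ge F(Y_i)$, submodularity shows that $Y\cup Y_i$ is $j$-optimal. In the same way, $(Y\cup Y_i)\cap Y_l$ is $j$-optimal. Thus a $j$-optimal set between $Y_i$ and $Y_l$ is obtained by minimizing the minor between $Y_i\cup Z_j$ and $Z_j\cup(Y_l\cap P)$.

We bisect all gaps between known indices simultaneously. The sets bounding the required minors form a chain, so one greedy state makes them all tight. The ground-sets of these minors are disjoint subsets of $P$. One bisection therefore takes $O(nK+K^3)=O(n^{3/2})$ queries. After $O(\log n)$ bisections we have a chain of $j$-optimal sets $Y_j$ for all $j$.

Take a greedy state for which all $Y_j$ are tight. Define $z(v_j):=F(Y_j)-F(Y_{j-1})$, and let $z$ be zero on $P$. For $X\subseteq Y_j-Y_{j-1}$ we have
$$z(X)\le F(Y_{j-1}\cup X)-F(Y_{j-1}).$$
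This follows from the optimality of $Y_j$ if $v_j\in X$, and from that of $Y_{j-1}$ otherwise. Equality holds for $X=Y_j-Y_{j-1}$. Hence Theorem 2.1, applied to each of these minors with $z$ subtracted, produces a state with discrepancy $z$. This takes $O(n+K^3)$ queries and keeps every $Y_j$ tight. •

Suppose now that $V$ is partitioned into **classes**, each consecutive in $\sigma$. For a vector $z$, put $\|z\|_{\rm cl}:=\sum_C|z(C)|$, where $C$ runs over the classes. We select $P$ by a rule modelled on the primal-dual method for vertex cover [1].

**Elimination.** Start with $P=\emptyset$ and with score zero for every class. Repeat the following $K$ times.

**Step 1.** Apply Lemma 5.1. Stop if it finds a violating set. Otherwise let $z$ be the discrepancy obtained, and stop if $\|z\|_{\rm cl}=0$.

**Step 2.** Add $|z(C)|/\|z\|_{\rm cl}$ to the score of each class $C$.

**Step 3.** Add to $P$ every class $C$ whose score is at least $|C|$.

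Unless a violating set was found, return a state with the smallest value of $\|z\|_{\rm cl}$ encountered. Denote this value by $\nu'$.

The total score is at most $K$, so $|P|\le K$ throughout. The procedure thus makes $O(n^2\log n)$ queries. A class in $P$ receives no further score, so every final score is at most $|C|+1\le2|C|$.

The next lemma says that a discrepancy much smaller than $\nu'$ is incompatible with $\sigma$ unless many nodes are disregarded.

**Lemma 5.2.** *Suppose that Elimination returns a state with $\nu'>0$. Let $W$ be a union of classes, and let $C_1,\dots,C_l$ be the other classes in the order $\sigma$. Suppose that some $y\in B(F)$ with $\|y\|\le\nu'/3$ has tight sets $X_1\subset\dots\subset X_l$ that are unions of classes and satisfy $X_i-W=C_1\cup\dots\cup C_i$. Then $|W|\ge K/6$.*

**Proof.** Consider one of the $K$ iterations, with its set $P$ and discrepancy $z$. Shrink each class outside $P$ to a single element. Let $e_1,\dots,e_k$ be the elements outside $W\cup P$, in the order $\sigma$.

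On the shrunk ground-set, each of $z$ and $y$ has a chain of $k$ tight sets whose $i$-th member meets $\{e_1,\dots,e_k\}$ in $\{e_1,\dots,e_i\}$. For an element $u$, let $\alpha(u)$ be the index of the first member of the chain of $z$ containing $u$, or $k+1$ if there is none. Define $\beta(u)$ in the same way for $y$. Then $\alpha(e_i)=\beta(e_i)=i$.

Write $u\to v$ if $\alpha(u)\le\alpha(v)$ and $\beta(u)\ge\beta(v)$. This relation is transitive, and it never holds between two distinct elements $e_i,e_j$.

The vector $z$ is a convex combination of greedy vertices for orderings along which $\alpha$ is non-decreasing. The same holds for $y$ and $\beta$. Transform an ordering of the second kind into one of the first kind by transposing adjacent pairs on which they disagree. Each transposition adds to the greedy vertex a non-negative multiple of some $\chi_u-\chi_v$ with $u\to v$. Hence $z-y$ is the net outflow of a non-negative flow on such pairs.

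Decompose this flow into cycles and paths, the paths leading from positive to negative entries of $z-y$. By transitivity, each path has at least one end outside $\{e_1,\dots,e_k\}$. Therefore
$$\sum_i|(z-y)(e_i)|\le\sum_{u\notin\{e_1,\dots,e_k\}}|(z-y)(u)|.$$
Since $z$ vanishes on $P$, we obtain $\sum_i|z(e_i)|\le\sum_{C\subseteq W}|z(C)|+\|y\|$. It follows that
$$\sum_{C\subseteq W}|z(C)|\ \ge\ \tfrac12(\|z\|_{\rm cl}-\|y\|)\ \ge\ \tfrac13\|z\|_{\rm cl}.$$
So the classes in $W$ receive a total score of at least $1/3$ in every iteration. Hence $K/3\le2|W|$. •

## 6 Choosing the ordering

Let $\preceq$ be a preorder on $V$, and let its equivalence classes be consecutive in an ordering $\sigma$. Let $\preceq'$ be a preorder containing $\preceq$. A pair $\{u,v\}$ is **inverted** if its nodes lie in different classes of $\preceq$, the node $u$ precedes $v$ in $\sigma$, and $v\preceq'u$.

Measuring progress by the size of an order polytope is familiar from sorting [14], and Ene and Nguyen [5] carry one geometric potential through a whole submodular minimization. Such potentials have range $O(n\log n)$, which would allow too many phases here. We shorten the range by averaging over small subsets of $V$. A large matching of inverted pairs remains visible on these subsets.

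**Theorem 6.1.** *There is a function $\Pi$ on the preorders of $V$, with values in an interval of length $O(n^{3/4}\log n)$, that has the following property. Given $\preceq$, one can compute deterministically in polynomial time an ordering $\sigma$ with consecutive classes such that $\Pi(\preceq')\le\Pi(\preceq)-0.02$ for every preorder $\preceq'$ that contains $\preceq$ and has at least $K/12$ disjoint inverted pairs.*

**Proof.** Let $\pi$ be a power of 2 with $\sqrt{12/K}\le\pi<2\sqrt{12/K}$. Let $S\subseteq V$ contain each node with probability $\pi$, with four-wise independence. Polynomials of degree at most three over a field of characteristic two provide an explicit sample space of size $O(n^4)$.

Given at least $K/12$ disjoint pairs, let $N$ be the number of them contained in $S$. Then $\mathbf EN\ge1$ and $\mathbf EN^2\le\mathbf EN+(\mathbf EN)^2$. By the Cauchy–Schwarz inequality,
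$$\Pr(N>0)\ge1/2.\tag{9}$$

Put $\zeta:=n^{-5}$ and
$$O_S:=\{y\in[0,1]^S:\ y(v)\le y(u)+\zeta\ \text{ for all }u,v\in S\text{ with }v\preceq u\}.$$
A **configuration** consists of a point $y\in O_V$ and, for each $S$ in the sample space, an ellipsoid $E_S\subseteq O_S$ centred at the restriction of $y$ to $S$. Its value is $\mathbf E\,J(E_S)$, where the empty set contributes zero. Let $\Pi(\preceq)$ be the largest value of a configuration.

Since $O_S$ lies in the unit cube, $\Pi\le0$. Balls of radius $\zeta/2$ around the all-$\frac12$ vector show that $\Pi\ge-O(\pi n\log n)=-O(n^{3/4}\log n)$.

Compute a configuration within $0.005$ of the optimum. We perturb it so that no ellipsoid is very thin between two classes. Let $y_0$ give the classes the values $\frac1{n+1},\frac2{n+1},\dots$ along a linear extension of $\preceq$. Let $M^0_S$ be the positive semidefinite $S\times S$ matrix whose $(u,v)$ entry is $1/(2n^2)$ if $u$ and $v$ are equivalent, and zero otherwise.

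The degenerate ellipsoid with centre $y_0|_S$ and matrix $M_S^0$ lies in $O_S$. Indeed, for the normal $a$ of a constraint inside a class we have $M^0_Sa=0$. Every other constraint has slack at least $1/(n+1)$, while $\|M^0_Sa\|_2\le\sqrt n/(2n^2)$.

Take the convex combination of centres and matrices that gives weight $n^{-2}$ to $y_0$ and $M^0_S$. The resulting configuration $(y,(E_S))$ is within $0.01$ of the optimum, because $J(E_S)$ falls by at most $-2n\log(1-n^{-2})$. If $u,v\in S$ lie in different classes and $a=\chi_v-\chi_u$, then the matrix $M_S$ of $E_S$ satisfies $a^TM_Sa\ge n^{-4}$. Hence
$$w_{E_S}(a)\ge n^{-4}/\sqrt2>8\zeta.\tag{10}$$

Define $\sigma$ by sorting the classes in increasing order of their largest $y$-value. Since $y$ varies by at most $\zeta$ on a class, $y(u)\le y(v)+\zeta$ whenever $u$ precedes $v$.

Let $(y',(E'_S))$ be any configuration for $\preceq'$. Suppose that $S$ contains an inverted pair with $u$ preceding $v$, and put $a:=\chi_v-\chi_u$. The constraint $\langle a,\cdot\rangle\le\zeta$ has slack at most $2\zeta$ at $y$, and at least $w_{E'_S}(a)$ at $y'$. If (3) held for $E_S$ and $E'_S$, then the slack at $y$ would be at least $w_{E'_S}(a)/2\ge w_{E_S}(a)/4$, contradicting (10).

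Now apply Lemma 2.4 for every $S$. We obtain a configuration for $\preceq$ centred at $(y+y')/2$. By (9), its value exceeds the average of the two values by at least $0.015$. Hence
$$\Pi(\preceq)\ge\tfrac12\big(\Pi(\preceq)-0.01+\Pi(\preceq')\big)+0.015,$$
as required. The computation of the near-optimal configuration is discussed in Section 7.2. •

## 7 Submodular flows

### 7.1 Description of the algorithm

The algorithm maintains a state, whose error we denote by $\nu$, and a preorder $\preceq$. A set $X$ is **closed** if $u\in X$ and $v\preceq u$ imply $v\in X$. The following property is maintained.

**(I)** Every set $X$ that is not closed satisfies $F(X)\ge n^8\nu$.

We start with any state and with the equality relation as $\preceq$, so every set is closed. The algorithm terminates as soon as it finds a violating set or a state of error zero. A **phase** consists of five steps.

**Step 1 (ordering).** Compute the ordering $\sigma$ of Theorem 6.1.

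**Step 2 (elimination).** In the boxed instance around the current state, compute the greedy state of $\sigma$ and run Elimination with the classes of $\preceq$. Let $z$ be the discrepancy of the state returned, so that $\|z\|_{\rm cl}=\nu'$.

**Step 3 (collecting).** In the original instance, turn this state into one of error $\nu'$ by Lemma 7.1 below.

**Step 4 (reducing).** Apply Theorem 4.1 to whichever of this state and the current state has smaller error. The result becomes the current state. Its error satisfies $\nu_1\le n^{-13}\min\{\nu,\nu'\}$.

**Step 5 (recording).** Query all pairs at the new state. Replace $\preceq$ by the smallest preorder $\preceq'$ that contains $\preceq$ and has $v\preceq'u$ whenever $\operatorname{cap}(u,v)\ge2n^8\nu_1$.

### 7.2 Correctness and complexity

Property **(I)** is preserved. Indeed, suppose that $X$ is not closed for $\preceq'$. If $X$ is not closed for $\preceq$, then $F(X)\ge n^8\nu\ge n^8\nu_1$. Otherwise a pair recorded in Step 5 leaves $X$, and (2) gives $F(X)\ge2n^8\nu_1-\nu_1\ge n^8\nu_1$.

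**Lemma 7.1.** *Step 3 can be carried out with $n^2$ queries.*

**Proof.** The state returned in Step 2 lies in the box, so $\|z\|\le\nu+n\nu+2|A|\nu\le2n^2\nu$. By **(I)**, every set $X$ that splits a class has $F(X)-z(X)\ge n^7\nu$.

Query all pairs of the original instance at this state. By (2), any two nodes of a class can reach each other along pairs with $\operatorname{cap}\ge n^5\nu$. Choose a representative in each class, and move the discrepancy of every other node of the class to it along a simple path of such pairs, in the appropriate direction. The total load on a pair is at most $\|z\|\le n^3\nu$, so the whole flow can be pushed. The resulting error is $\|z\|_{\rm cl}$. •

**Lemma 7.2.** *If a phase does not terminate the algorithm, then it produces at least $K/12$ disjoint inverted pairs.*

**Proof.** Take a maximum matching of inverted pairs. Its nodes cover all inverted pairs. Let $W$ be an inclusionwise minimal subset of them that still does so. Nodes in one class of $\preceq$ have the same neighbours in the graph of inverted pairs and are not adjacent. By minimality, $W$ is therefore a union of classes. It suffices to show that $|W|\ge K/6$.

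Let $C_1,\dots,C_l$ be the classes outside $W$, in the order $\sigma$. Let $X_i$ be the smallest $\preceq'$-closed set containing $C_1\cup\dots\cup C_i$. These sets form a chain and are unions of classes. Since no inverted pair avoids $W$, we have $X_i-W=C_1\cup\dots\cup C_i$.

Let $F'$ be the function of the boxed instance of Step 2. No pair recorded in Step 5 leaves $X_i$. By Lemma 2.3 and (2),
$$F'(X_i)\le F(X_i)\le\frac{\nu_1}2+\frac{n^2}4\cdot2n^8\nu_1\le n^{10}\nu_1.$$
Again by Lemma 2.3, the boxed instance has a state of error at most $\nu_1$. Apply Lemma 2.2 to its discrepancy, with $F'$ in place of $b$. This shows that there is a vector $y\in B(F')$ for which every $X_i$ is tight and
$$\|y\|\le\nu_1+2n\cdot2n^{10}\nu_1\le n^{12}\nu_1\le\nu'/3.$$
Lemma 5.2 now gives $|W|\ge K/6$. •

**Proof of Theorem 1.1.** By Lemma 7.2 and Theorem 6.1, there are $O(n^{3/4}\log n)$ phases. Step 2 takes $O(n^2\log n)$ queries, Steps 3 and 5 take $O(n^2)$, and Step 4 takes $O(n^2\log^5n)$. The total is $O(n^{11/4}\log^6n)$. Every query is made at a member of $B(b)$.

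Apart from the convex programs of Sections 4 and 6, the remaining work consists of maximum flows, graph searches, sparsification and the algorithm of Theorem 2.1. Each convex program has polynomially many variables, an ellipsoid being represented by its matrix. In Section 4 we use $y-p$ as the variable. All numbers in the constraints then have $O(\log n)$ bits, and (6) is separated by a maximum flow computation.

Each feasible region lies in a ball of radius $n^{O(1)}$. It also contains a ball of radius $n^{-O(1)}$ on which the objective is within $n^{O(1)}$ of its optimum. In Section 4 such a ball is centred at $y^*$, with $E^*$ shrunk by one half and with $\frac34c^*$ plus a small uniform weight inside the components. In Section 6 it is centred at the all-$\frac12$ vector, with matrices $\zeta I/4$. The ellipsoid method [11] therefore finds a feasible solution of polynomial bit size within $0.005$ of the optimum, in $n^{O(1)}$ operations. The real quantities that must be rounded are polynomially bounded in the units of Section 4, so they can be rounded by binary search.

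Every state that occurs is a linear combination of input numbers and values of $b$, with rational coefficients of polynomial size. Each score in Elimination is a sum of at most $K$ ratios of such combinations. Thus all numbers have polynomial size when the data are rational. Integrality is proved in Section 8.1. • •

## 8 Extensions

### 8.1 Integral subflows

The following lemma completes the proof of Theorem 1.1. Stopping at about $\sqrt n$ levels and finishing with augmenting paths is a standard device; see Cunningham [3] and Quanrud [15].

**Lemma 8.1.** *If $f,g,b$ are integral, then a feasible subflow can be converted into an integral one with $O(n^{5/2})$ queries, in strongly polynomial time.*

**Proof.** Let $x$ be the subflow, let $m:=\Psi_x$, and let $S$ be the set of nodes where $m$ is fractional. Intersect each of $B(b)$ and $\{\Psi_{x'}:f\le x'\le g\}$ with the box $[\lfloor m\rfloor,\lceil m\rceil]$, and translate by $-\lfloor m\rfloor$. We obtain the base polytopes of two matroids on $S$. They have a common point, and hence a common basis by Edmonds' intersection theorem. A common basis yields an integral subflow by one maximum flow computation.

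Let $M_1$ be the first matroid and $M_2$ the dual of the second. We need bases $B_1,B_2$ of these matroids that cover $S$. An initial basis of $M_1$ is given by Lemma 2.2, and a fundamental circuit of $M_1$ costs at most $n$ queries. The matroid $M_2$ needs no queries.

Perform the lifts and basis-changes of the matroid partition algorithm in [7, Section 2] as long as some uncovered element lies below level $K+1$. That algorithm keeps all doubly covered elements on level 0. It also ensures that the fundamental circuits of an element reach at most one level below it. As in [7, Lemma 2.4], there are at most $n(K+1)$ operations of each kind, so we use $O(n^{5/2})$ queries.

At the end, all uncovered elements are on level $K+1$. Let $q$ be their number. Choose a level set $L_j$ with $1\le j\le K$ and $|L_j|\le\sqrt n$, and let $Z$ consist of the elements above it. The set $B_i\cap(Z\cup L_j)$ spans $Z$ in $M_i$. Since $S$ can be covered by two bases,
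$$|Z|\le\operatorname{rank}_1(Z)+\operatorname{rank}_2(Z)\le|Z|+|L_j|-q.$$
Thus $q\le\sqrt n$. Each remaining element is covered by one shortest augmenting path, at a cost of $O(n^2)$ queries. •

### 8.2 Crossing submodular functions

Let $b$ be crossing submodular with $b(\emptyset)=b(V)=0$, and suppose that a member of $B(b)$ is given. The full truncation of $b$ is fully submodular and has the same base-polyhedron. By [7, Lemma 6.3], it also has the same exchange capacities. Applying Theorem 1.1 to the full truncation, we find a feasible subflow confined by $b$, or establish that none exists, with $O(n^{11/4}\log^6n)$ queries.

## References

[1] R. Bar-Yehuda and S. Even, *A linear-time approximation algorithm for the weighted vertex cover problem*, J. Algorithms 2 (1981) 198–203.

[2] J. Batson, D.A. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012) 1704–1721.

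[3] W.H. Cunningham, *Improved bounds for matroid partition and intersection algorithms*, SIAM J. Comput. 15 (1986) 948–957.

[4] K. Eickhoff, M. Neuwohner, B. Peis, N. Rieken, L. Vargas Koch and L.A. Végh, *Faster dynamic auctions via polymatroid sum*, arXiv:2310.08454.

[5] A. Ene and H.L. Nguyen, *A faster strongly polynomial time algorithm for submodular function minimization*, arXiv:2610.25403.

[6] A. Frank, *Finding feasible vectors of Edmonds–Giles polyhedra*, J. Combin. Theory Ser. B 36 (1984) 221–239.

[7] A. Frank and Z. Miklós, *Simple push-relabel algorithms for matroids and submodular flows*, Japan J. Indust. Appl. Math. 29 (2012) 419–439. Statement numbers refer to EGRES Technical Report TR-2010-05.

[8] S. Fujishige, Submodular Functions and Optimization, second edition, Elsevier, 2005.

[9] S. Fujishige and X. Zhang, *New algorithms for the intersection problem of submodular systems*, Japan J. Indust. Appl. Math. 9 (1992) 369–382.

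[10] S. Fujishige and X. Zhang, *A push/relabel framework for submodular flows and its refinement for 0-1 submodular flows*, Optimization 38 (1996).

[11] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[12] S. Iwata, L. Fleischer and S. Fujishige, *A combinatorial strongly polynomial algorithm for minimizing submodular functions*, J. ACM 48 (2001) 761–777.

[13] S. Iwata, K. Murota and M. Shigeno, *A fast parametric submodular intersection algorithm for strong map sequences*, Math. Oper. Res. 22 (1997) 803–813.

[14] J. Kahn and M. Saks, *Balancing poset extensions*, Order 1 (1984) 113–126.

[15] K. Quanrud, *Faster exact and approximation algorithms for packing and covering matroids via push-relabel*, arXiv:2303.01478.

[16] A.A. Razborov, *On submodular complexity measures*, in: Boolean Function Complexity (M.S. Paterson, ed.), Cambridge Univ. Press, 1992, pp. 76–83.

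[17] S.P. Tarasov, L.G. Khachiyan and I.I. Erlikh, *The method of inscribed ellipsoids*, Soviet Math. Dokl. 37 (1988) 226–230.
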